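# Desirable Effort Fairness Beyond Linear Rules: The Exact Price and Who Pays It

Claude

*Autonomous unpublished manuscript*

## Abstract

Groups with different costs respond differently to the same scoring rule. Efthymiou, Fedorova and Podimata asked how much accuracy a principal must give up to keep desirable effort nearly equal across groups, and gave upper bounds for linear rules. We study arbitrary group-blind rules and find exact answers.

Consider $m$ equally sized groups with the same feature distribution and distinct cost matrices, of which $r$ remain distinct up to scaling. As the fairness tolerance $\beta$ tends to zero, the best rule explains exactly a fraction $r/m$ of the variance in quality. Under a nondegeneracy condition, linear rules explain none of it. For two groups with elliptical features we find the whole trade-off curve: the price is zero if the costs are not proportional, and exactly half the linear price if they are. These gains are paid for by the agents. If their average effort cost is capped at a sufficiently large $B$, the explained variance is $\Theta(\min\{1,\beta\sqrt B\})$.

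## 1 Introduction

People who are scored by an algorithm adapt to it [2]. Suppose a scholarship committee publishes a formula based on grades, test results and volunteering. The committee wants the formula to identify strong applicants. It also knows that the formula decides how applicants spend their time, and that an applicant with a private tutor will respond differently from one with an evening job. A funder may therefore require that the formula draw about the same amount of worthwhile effort from both.

Efthymiou, Fedorova and Podimata [1] formalized this requirement as *desirable effort fairness*. Their principal chooses a linear rule, and the difference between the groups' desirability-weighted efforts must be at most a tolerance $\beta$. They bound the resulting loss from above. Under a linear rule the effort gap is a linear function of the weights, so a tight tolerance typically forces the rule to be almost constant.

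A real committee can also use thresholds, caps and alternative routes to qualification. The analysis of linear rules does not show whether the conflict between accuracy and equal effort survives these options. We therefore ask the two questions of [1] for all rules:

> **Q1:** *Which scores can one group-blind rule deliver while drawing nearly the same desirable effort from every group?*
>
> **Q2:** *How much accuracy does the best such rule lose, and what does it cost the agents?*

### 1.1 Our Contributions

**Tight constraints (Section 3).** If one group's costs are a multiple of another's, then equal effort forces *stratification*. Up to $O(\beta)$, every member of the low-cost group scores at least as high as every member of the high-cost group, whatever their qualities. We then show that this is the only obstruction to accuracy. For any number of groups, cost matrices and population shares, we determine the optimal loss up to $O(\beta)$. It vanishes exactly when no two cost matrices are proportional.

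**Arbitrary constraints (Section 4).** For two groups with elliptical features, we compute the optimal loss at every $\beta>0$ and for every norm that the stakeholder may choose. It is either zero or half the linear price. For Gaussian features, the same values hold even if only the groups' average efforts are compared.

**Burden constraints (Section 5).** For every rule, the standard deviation of the scores is at most a constant times the effort gap times $\sqrt{1+\text{average effort cost}}$. This is tight. An average cost of order $\beta^{-2}$ is necessary to explain any fixed fraction of the variance, and it is sufficient to come within $O(\beta)$ of the optimum. At low stakes, linear rules are optimal to leading order.

| Costs | $\beta\to0$, linear rules or burden $o(\beta^{-2})$ | $\beta\to0$, all rules | Every $\beta>0$, all rules |
|---|---|---|---|
| No two proportional | $V$ | $0$ | $0$ |
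| Two groups, proportional | $V$ | $V/2$ | $\mathrm{LIN}(\beta)/2$ |
| $m$ proportional, evenly spaced inverses | $V$ | $(1-1/m)V$ | $(1-1/m)\mathrm{LIN}(\beta)$ |
| $m$ groups, $r$ distinct up to scaling | $V$ | $(1-r/m)V$ | not determined |

**Table 1.** Optimal loss for equally sized, identically distributed groups. Here $V$ is the variance of quality and $\mathrm{LIN}$ is the linear price. The second column uses Assumption 5.1, and the last uses Assumption 4.1.

### 1.2 Related work

**Fairness in strategic settings.** Our model of effort and our fairness constraint come from [1], which builds on Bechavod et al. [3]. Hu, Immorlica and Vaughan [4] show that, under unequal costs, equilibrium classifiers err in favor of the advantaged group and against the other. Our optimal rules have the same sign pattern. Milli et al. [5] introduce the social burden and show that it trades off against accuracy. More recently, Penn and Patty [6] equalize behavior through group-dependent stakes, and Fang, Chen and Ansell [7] regularize the effort that rejected applicants need for approval. To our knowledge, no earlier work determines the price of equal incentivized effort over all group-blind rules.

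**Nonlinear rules.** Kleinberg and Raghavan [8] show that linear rules suffice to incentivize a single agent in their model, and Alon et al. [9] study one rule facing several agents. Trachtenberg and Rosenfeld [10] identify classifiers that cannot arise after strategic response. Frankel and Kartik [12] and Ball [13] study the accuracy of linear scores when gaming ability varies. Perez-Richet and Skreta [14] study general approval mechanisms with falsification costs. These papers do not constrain the effort gap.

**Signaling and screening.** Frankel and Kartik [11] show that high-stakes signaling reveals gaming ability at the expense of natural ability. Our stratification is similar, but it is forced by fairness and holds under commitment at any stakes. Our constructions use the idea that costly actions can make an agent nearly indifferent, so that small incentives elicit her type; see Austen-Smith and Banks [15] and Deneckere and Severinov [16]. We also use convex potentials for implementation [17], envelope arguments [18] and Stein's identity [19].

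## 2 Model

**Notation.** We write $|\cdot|$ for the Euclidean norm. Unless stated otherwise, the constants in $O(\cdot)$, $\Theta(\cdot)$ and $\lesssim$ depend only on the instance. They do not depend on the rule, on $\beta$ or on $B$.

### 2.1 Model Summary

There are $m\ge2$ groups with population shares $\pi_g>0$. Initial features lie in a bounded open convex set $\Omega\subset\mathbb R^d$. Each group has a density on $\Omega$ that is bounded above and bounded away from zero, and $\mathbb E_g$ denotes expectation under it.

An agent with initial features $x$ has quality $q(x)=w^{\star\top}x$, where $w^\star\ne0$. Let $\mu$ and $V$ be the mean and variance of quality in the whole population, and let $R=\sup_\Omega|q|$.

As in [1], effort $e$ moves the features to $x+Ce$, where $C$ is the invertible contribution matrix of a causal graph. The effort costs a member of group $g$ the amount $\frac12e^\top A_ge$. The matrices $A_g$ are positive definite and distinct. A stakeholder chooses a positive diagonal desirability matrix $\Pi_D$ and a norm $\|\cdot\|$.

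It is convenient to work with the displacement $v=Ce$. Put
$$G_g=CA_g^{-1}C^\top,\qquad K_g=G_g^{-1},\qquad \|v\|_D=\|\Pi_DC^{-1}v\|.$$
Then displacement $v$ costs $\frac12v^\top K_gv$, and its desirability-weighted size is $\|v\|_D$.

A *rule* is an upper semicontinuous function $f:\mathbb R^d\to[-\infty,\infty)$ that is not identically $-\infty$ and satisfies $f(y)\le\text{const}\cdot(1+|y|)$. It sees only the final features. Random scores add nothing: for risk-neutral agents, replacing a random score by its mean preserves behavior and does not increase squared error.

### 2.2 Agents

The rule is public. An agent in group $g$ obtains utility
$$u_g(x)=\max_y\Big\{f(y)-\tfrac12(y-x)^\top K_g(y-x)\Big\}.$$
Write $x+v_g(x)$ for her best response and $S_g(x)=f(x+v_g(x))$ for her score.

**Lemma 2.1.** *The function $u_g(x)+\frac12x^\top K_gx$ is finite and convex. For almost every $x$ the best response is unique, and*
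$$v_g=G_g\nabla u_g,\qquad S_g=u_g+\tfrac12v_g^\top K_gv_g.$$

### 2.3 The Principal's Problem

The *discrepancy*, *loss* and *burden* of a rule are
$$\Delta(f)=\max_{g,h}\ \operatorname*{ess\,sup}_{x\in\Omega}\|v_g(x)-v_h(x)\|_D,$$
$$\mathrm{Loss}(f)=\sum_g\pi_g\mathbb E_g(S_g-q)^2,\qquad \mathrm{Bur}(f)=\sum_g\pi_g\mathbb E_g\big[\tfrac12v_g^\top K_gv_g\big].$$
Thus $\Delta(f)\le\beta$ says that agents with the same initial features exert nearly the same desirable effort.

**Definition 2.2.** $\mathrm{OPT}(\beta,B)$ is the infimum of $\mathrm{Loss}(f)$ over rules with $\Delta(f)\le\beta$ and $\mathrm{Bur}(f)\le B$. We write $\mathrm{OPT}(\beta)$ when there is no cap on the burden.

A linear rule $w$ induces $v_g=G_gw$, so $\Delta$ reduces to the norm discrepancy of [1]. Define the $\beta$-fair weights and the *linear price* by
$$\mathcal W(\beta)=\{w:\|(G_g-G_h)w\|_D\le\beta\ \text{ for all }g,h\},\qquad \mathrm{LIN}(\beta)=\min_{w\in\mathcal W(\beta)}|w-w^\star|^2.$$
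When $|w^\star|\le1$, this is the accuracy loss that [1] bounds and plots. For centered features with identity covariance, the rule $w^\top y+b$ has loss $|w-w^\star|^2+\sum_g\pi_g(w^\top G_gw+b)^2$. So no fair affine rule has loss below $\mathrm{LIN}(\beta)$.

**Scope.** Our model differs from [1] in two further respects.

- Agents know the rule. For linear rules, this agrees with the peer learning of [1], because our features span $\mathbb R^d$.
- Scores are compared with quality *before* effort, as in [2, 12]. The reduced objective of [1] is the one above, but their initial definition uses quality after effort. With unrestricted rules that version is trivial, since sending everyone to one point is perfectly accurate and fair. Our impossibility results, Theorems 3.1 and 5.2, concern the scores alone and do not depend on this choice.

## 3 Tight Fairness Constraints

We begin with two groups whose costs are proportional. Under any rule, their effort gap is the gradient of a function that lies between their scores.

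**Theorem 3.1 (Equal effort forces stratification).** *Suppose $G_g=t_gG$ and $G_h=t_hG$ with $0<t_g<t_h$, so that group $g$ has the higher cost. For any rule, the function $H=(t_hu_h-t_gu_g)/(t_h-t_g)$ satisfies*
$$S_g\le H\le S_h,\qquad v_h-v_g=(G_h-G_g)\nabla H\qquad\text{almost everywhere.}$$
*Consequently, if $\Delta(f)\le\beta$, then for almost all $x,x'\in\Omega$,*
$$S_g(x)\le S_h(x')+O(\beta)\,|x-x'|.$$

We call $H$ the *separator* of the two groups. A *ray* is a maximal set of groups with proportional cost matrices, and $r$ denotes the number of rays. Number the groups on a ray $1,\dots,k$ from highest to lowest cost. As $\beta\to0$, Theorem 3.1 confines their scores to consecutive intervals. The least loss that is compatible with this restriction is
$$P=\sum_{\text{rays}}\ \min_{-R=c_0\le c_1\le\dots\le c_k=R}\ \sum_{j=1}^k\pi_j\,\mathbb E_j\big[\operatorname{dist}(q,[c_{j-1},c_j])^2\big].$$
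Our main theorem says that neither incentive compatibility nor fairness across rays costs anything more.

**Theorem 3.2 (The price of equal effort).** *For $0<\beta\le1$,*
$$\mathrm{OPT}(\beta)=P+O(\beta).$$
*We always have $P<V$, and $P=0$ if and only if no two cost matrices are proportional. For equal shares and a common feature distribution,*
$$P=\Big(1-\frac rm\Big)V.$$

The construction sets a demanding common bar $M\eta$, where $\eta$ is a generic direction and $M$ is of order $1/\beta$. Within distance $O(1/M)$ of the bar it places one short *track* for each group. Everyone ends up near the bar, so efforts are nearly equal.

At the bar, group $g$ has marginal cost about $MK_g\eta$. These vectors point in different directions for different rays, which lets each ray be drawn to its own tracks. Along a track, the score almost exactly offsets the cost. What is left over depends on the agent's initial features, and it makes her stop at the level that is closest to her quality.

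**Example 3.3.** Let $d=2$ and $C=I$, with two equally sized, identically distributed groups. If $A_1=\operatorname{diag}(1,2)$ and $A_2=\operatorname{diag}(2,1)$, nearly equal effort is compatible with nearly perfect accuracy. If $A_1=2I$ and $A_2=I$, the optimal limiting scores are $\min(q,\mu)$ and $\max(q,\mu)$, and half the variance is lost. In both cases, fair linear rules lose all of it as $\beta\to0$.

The rules we construct can be taken bounded. If the $G_g$ are diagonal and $w^\star$ has a positive entry, they can also be taken nondecreasing in every feature. Remark A.4 proves this, and shows that the asymmetric nonconvex constraint of [1] generically has price zero when $d\ge3$.

## 4 Arbitrary Fairness Constraints

For a closed form at every tolerance, we need some symmetry.

**Assumption 4.1.** The dimension is $d\ge2$. The groups have equal shares and a common, spherically symmetric feature distribution with identity covariance.

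Elliptical distributions reduce to this case by an affine change of coordinates.

**Theorem 4.2 (The full trade-off).** *Under Assumption 4.1, the following hold for every $\beta>0$.*

1. *If no two cost matrices are proportional, then $\mathrm{OPT}(\beta)=0$.*
2. *If $G_g=t_gG$ with $t_1<\dots<t_m$, put $\nu_j=(t_{j+1}-t_j)/(t_m-t_1)$. Then*
$$\frac{\mathrm{LIN}(\beta)}{m\sum_{j<m}\nu_j^2}\ \le\ \mathrm{OPT}(\beta)\ \le\ \Big(1-\frac1m\Big)\mathrm{LIN}(\beta).$$
*The two bounds coincide when the $t_g$ are evenly spaced.*

*In particular, for two groups, $\mathrm{OPT}(\beta)$ equals $\frac12\mathrm{LIN}(\beta)$ if $A_1$ and $A_2$ are proportional, and equals $0$ otherwise.*

The factor $\frac12$ has a simple explanation. Let $w$ attain $\mathrm{LIN}(\beta)$. Near-optimal rules give the high-cost group approximately $\min(q,w^\top x)$ and the low-cost group approximately $\max(q,w^\top x)$. At each $x$, one group is scored correctly and the other receives the fair linear score.

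In both cases of the theorem, the loss without a fairness constraint has infimum zero. So $\mathrm{OPT}(\beta)$ is the price of fairness itself. The proof also allows $\|\cdot\|_D$ to be a seminorm, which covers features with zero desirability.

One might suspect that the lower bound comes from comparing efforts separately at each $x$. For Gaussian features, it does not.

**Proposition 4.3.** *Let $d\ge2$, let the shares be equal, and let every group have features $N(0,I)$ on $\mathbb R^d$. The conclusions of Theorem 4.2 remain true if fairness only requires $\|\mathbb E v_g-\mathbb E v_h\|_D\le\beta$ for all $g,h$.*

## 5 Burden Constraints

The rules above demand a great deal of effort. We now show that this cannot be avoided, provided the groups disagree in every direction.

**Assumption 5.1.** No nonzero $w$ satisfies $G_1w=\dots=G_mw$.

This holds for generic costs, and also whenever two cost matrices are proportional. If it fails, some nonconstant linear rule is exactly fair.

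**Theorem 5.2 (Informative scores need unequal or costly effort).** *Under Assumption 5.1, for every rule $f$ there is a constant $c$ such that*
$$\sum_g\pi_g\,\mathbb E_g(S_g-c)^2\ \lesssim\ \Delta(f)^2\,\big(1+\mathrm{Bur}(f)\big).$$

The proof starts from the identity $G_g\nabla S_g=v_g+(Dv_g)v_g$, where $Dv_g$ is the Jacobian. The right side depends on the effort field alone. Groups with equal efforts and equal scores must therefore have $G_g\nabla S=G_h\nabla S$, which forces $\nabla S=0$. The difficulty is that nearly equal efforts can have very different derivatives, and can even jump. Convexity lets us control these terms.

**Theorem 5.3 (The three-way trade-off).** *Under Assumption 5.1, there is a constant $B_0$ such that, for all $0<\beta\le1$ and $B\ge B_0$,*
$$V-\mathrm{OPT}(\beta,B)=\Theta\big(\min\{1,\beta\sqrt B\}\big).$$
*If $B\ge B_0/\beta^2$, then $\mathrm{OPT}(\beta,B)=P+O(\beta)$. At exact fairness, $\mathrm{OPT}(0)=V$.*

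The price of fairness is thus discontinuous at $\beta=0$, where it jumps from $P$ to $V$. At the opposite extreme of small burden, nonlinear rules barely help.

**Proposition 5.4 (Low stakes).** *Under Assumption 4.1, there is a constant $L$, independent of $w^\star$, such that every rule satisfies*
$$\mathrm{Loss}(f)\ge\mathrm{LIN}\big(\Delta(f)+L\,\mathrm{Bur}(f)\big).$$

For example, let $|w^\star|$ and $\beta$ be of order $\varepsilon$. The best fair linear rule has loss and burden $O(\varepsilon^2)$. No fair rule with burden $O(\varepsilon^2)$ improves on its loss by more than $O(\varepsilon^3)$.

## 6 Discussion

**Practical value for decision-makers.** A regulator who bounds only the effort gap gives the principal a reason to raise the bar for everyone. Our near-optimal rules do exactly this, by threatening a very low score to agents who cannot opt out. They describe what the constraint permits and are not recommendations. A cap on burden removes this option, and at low stakes it restores the linear trade-off of [1].

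When one group finds every action more expensive by the same factor, there is a further warning. Equalizing effort then ranks that entire group below the other.

**Future directions.** We have not determined the curve at intermediate tolerances for general families of three or more groups. Our constants depend on the dimension, and they deteriorate as two rays approach each other. If the effort gap is bounded only in mean square, Theorem 3.2 still holds and the burden must still diverge (Remark A.7), but we do not know the sharp rate. Finally, it would be interesting to combine nonlinear rules with agents who learn the rule from their peers.

## References

[1] V. Efthymiou, E. Fedorova, C. Podimata. Desirable effort fairness and optimality trade-offs in strategic learning. arXiv:2510.19098, 2025.

[2] M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. ITCS, 2016.

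[3] Y. Bechavod, C. Podimata, Z. S. Wu, J. Ziani. Information discrepancy in strategic learning. ICML, 2022.

[4] L. Hu, N. Immorlica, J. W. Vaughan. The disparate effects of strategic manipulation. FAT\*, 2019.

[5] S. Milli, J. Miller, A. Dragan, M. Hardt. The social cost of strategic classification. FAT\*, 2019.

[6] E. M. Penn, J. W. Patty. Revisiting fairness impossibility with endogenous behavior. arXiv:2604.06378, 2026.

[7] S. Fang, Z. Chen, J. Ansell. Effort-centric fairness in lending decisions. arXiv:2607.28847, 2026.

[8] J. Kleinberg, M. Raghavan. How do classifiers induce agents to invest effort strategically? EC, 2019.

[9] T. Alon, M. Dobson, A. Procaccia, I. Talgam-Cohen, J. Tucker-Foltz. Multiagent evaluation mechanisms. AAAI, 2020.

[10] B. Trachtenberg, N. Rosenfeld. Strategic classification with non-linear classifiers. NeurIPS, 2025.

[11] A. Frankel, N. Kartik. Muddled information. *Journal of Political Economy*, 2019.

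[12] A. Frankel, N. Kartik. Improving information from manipulable data. *Journal of the European Economic Association*, 2022.

[13] I. Ball. Scoring strategic agents. arXiv:1909.01888.

[14] E. Perez-Richet, V. Skreta. Score-based mechanisms. arXiv:2403.08031, 2024.

[15] D. Austen-Smith, J. Banks. Cheap talk and burned money. *Journal of Economic Theory*, 2000.

[16] R. Deneckere, S. Severinov. Signalling, screening and costly misrepresentation. *Canadian Journal of Economics*, 2022.

[17] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 1987.

[18] P. Milgrom, I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 2002.

[19] C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 1981.

[20] V. Girault, P.-A. Raviart. *Finite Element Methods for Navier–Stokes Equations*. Springer, 1986.

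## A Supplemental Material

### A.1 Supplemental material for Section 2

*Proof of Lemma 2.1.* The maximum defining $u_g$ is attained, by upper semicontinuity and the growth bound. We have
$$u_g(x)+\tfrac12x^\top K_gx=\max_y\big\{f(y)-\tfrac12y^\top K_gy+y^\top K_gx\big\}.$$
This is a finite maximum of affine functions of $x$, so it is convex, locally Lipschitz and differentiable almost everywhere. Every best response $y$ gives a subgradient $K_gy$. At a point of differentiability, $y$ is therefore unique and $\nabla u_g=K_g(y-x)$. The formula for $S_g$ is the definition of utility. ∎

We will also need a bound on score differences. Neither of two agents at $x$ prefers the other's choice, so
$$\tfrac12\big(v_g^\top K_gv_g-v_h^\top K_gv_h\big)\le S_g-S_h\le\tfrac12\big(v_g^\top K_hv_g-v_h^\top K_hv_h\big).$$
Hence
$$|S_g-S_h|\lesssim|v_g-v_h|\,(|v_g|+|v_h|).\tag{1}$$

**Menus.** A *menu* is a compact set of items, each consisting of a location and a score. It defines a rule that gives each listed location its highest listed score, and gives $-\infty$ elsewhere. Best responses are then the locations of the agent's best items. Since $\Omega$ is bounded, replacing $-\infty$ by a sufficiently low constant does not change any agent's behavior.

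### A.2 Supplemental material for Section 3

*Proof of Theorem 3.1.* Let $c(v)=\frac12v^\top G^{-1}v$. Each group can copy the other, so
$$t_gu_g=t_gS_g-c(v_g),\qquad t_hu_h\ge t_hS_g-c(v_g),$$
$$t_hu_h=t_hS_h-c(v_h),\qquad t_gu_g\ge t_gS_h-c(v_h).$$
The first line gives $H\ge S_g$, and the second gives $H\le S_h$.

By Lemma 2.1, $v_h-v_g=G\nabla(t_hu_h-t_gu_g)=(G_h-G_g)\nabla H$. If $\Delta(f)\le\beta$, it follows that $H$ is $O(\beta)$-Lipschitz on the convex set $\Omega$. The last claim now follows from $S_g(x)\le H(x)$ and $H(x')\le S_h(x')$. ∎

**Lemma A.1 (Lower bound).** *If $\Delta(f)\le\beta$, then $\sqrt{\mathrm{Loss}(f)}\ge\sqrt P-O(\beta)$.*

*Proof.* On a ray, let $H_j$ be the separator of groups $j$ and $j+1$, and let $\bar H_j$ be its Lebesgue average over $\Omega$. Set $H_0=\bar H_0=-\infty$ and $H_k=\bar H_k=\infty$. Then $H_{j-1}\le S_j\le H_j$, so the $\bar H_j$ are nondecreasing in $j$. For $0<j<k$, Poincaré's inequality gives
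$$\|H_j-\bar H_j\|_{L^2}\lesssim\|\nabla H_j\|_{L^2}\lesssim\beta.$$
Thus $S_j$ is within $O(\beta)$, in $L^2$, of a function with values in $[\bar H_{j-1},\bar H_j]$. Clipping these functions to $[-R,R]$ can only bring them closer to $q$. After clipping, their total loss is at least $P$ by the definition of $P$. The triangle inequality completes the proof. ∎

**Lemma A.2 (Tracks).** *Let $w^{\star\top}\eta=1$. For each group, fix a vector $\zeta_g$ and a compact interval $I_g$, all bounded by $Z$. Put $z_g(s)=\zeta_g+sG_gw^\star$. Suppose that, for some $\gamma>0$,*
$$\eta^\top K_g\big(z_h(s)-\zeta_g\big)-s\ge\gamma\qquad\text{for all }g\ne h\text{ and }s\in I_h.\tag{2}$$
*Then, for all $M\ge\max\{1,M_0/\gamma\}$ and $\theta\in(0,1]$, there is a menu with the following property. An agent of group $g$ at $x\in\Omega$ moves to $M\eta+\frac\theta Mz_g(s)$, where $s$ is the point of $I_g$ nearest to $q(x)$. She receives the score $(1-\theta)\mu+\theta(s+O(1/M))$. The number $M_0$ and the implied constant depend only on $Z$, $\eta$ and the instance.*

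*Proof.* For every group $h$ and every $s\in I_h$, offer the location $M\eta+\frac\theta Mz_h(s)$ with the score
$$(1-\theta)\mu+\theta\Big(s-\frac{s^2}{2M}+\frac{\theta}{2M^2}z_h(s)^\top K_hz_h(s)\Big).$$
Expand the cost of this item for an agent of group $g$ at $x$. Up to a term that does not depend on the item, her payoff is $\theta\,U(h,s)$, where
$$U(h,s)=s-\eta^\top K_gz_h(s)+\frac1M\Big(x^\top K_gz_h(s)-\frac{s^2}2\Big)+\frac\theta{2M^2}z_h(s)^\top(K_h-K_g)z_h(s).$$
On her own track, $K_gz_g(s)=K_g\zeta_g+sw^\star$. Therefore
$$U(g,s)=-\eta^\top K_g\zeta_g+\frac1M\Big(x^\top K_g\zeta_g+s\,q(x)-\frac{s^2}2\Big),$$
which is uniquely maximized at the point of $I_g$ nearest to $q(x)$.

On any other track, (2) gives $U(h,s)\le-\eta^\top K_g\zeta_g-\gamma+O(1/M)$. This is strictly worse once $M\ge M_0/\gamma$. ∎

**Proposition A.3 (Upper bound).** *There are constants $L,M_*\ge1$ such that, for all $M\ge M_*$ and $\theta\in(0,1]$, some rule satisfies*
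$$\Delta(f)\le\frac{L\theta}M,\qquad\mathrm{Bur}(f)\le LM^2,\qquad\mathrm{Loss}(f)\le(1-\theta)V+\theta\Big(P+\frac LM\Big).$$

*Proof.* **The direction.** If $g$ and $h$ lie on different rays, then $G_hK_g$ is not a scalar matrix. So $K_g\eta$ and $K_h\eta$ are parallel only for $\eta$ in finitely many proper subspaces. Choose $\eta$ outside all such subspaces, with $w^{\star\top}\eta=1$. Put
$$t_g=1/|K_g\eta|,\qquad n_g=t_gK_g\eta.$$
The unit vectors $n_g$ agree within a ray and differ across rays. Within a ray, $t_g$ increases as the cost decreases. Also, $n_g^\top G_gw^\star=t_g$.

**The intervals.** Fix $\varepsilon\in(0,1]$. On each ray, take thresholds $c_j$ that attain the minimum in $P$, and define
$$I_j=[c_{j-1},c_j]+(2j-1)\varepsilon,\qquad p_1=0,\qquad p_{j+1}-p_j=(c_j+2j\varepsilon)(t_{j+1}-t_j).$$
The slopes $c_l+2l\varepsilon$ increase with $l$. For $s\in I_j$, they are at least $s+\varepsilon$ when $l\ge j$, and at most $s-\varepsilon$ when $l<j$. Summing gives
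$$p_i-p_j\ge s(t_i-t_j)+\varepsilon|t_i-t_j|\qquad\text{for all }i\text{ on the ray and all }s\in I_j.\tag{3}$$

**The offsets.** Let $\zeta_g=-(\Lambda+p_g)n_g$. Multiplied by $t_g$, the left side of (2) is
$$n_g^\top(\zeta_h-\zeta_g)+s\,(n_g^\top G_hw^\star-t_g).$$
If $g$ and $h$ lie on the same ray, this equals $p_g-p_h-s(t_g-t_h)$. By (3), it is at least $\varepsilon|t_g-t_h|$.

If they lie on different rays, it equals $\Lambda(1-n_g^\top n_h)+O(1)$, where the $O(1)$ term is uniform in $\Lambda$ and $\varepsilon$. Fix $\Lambda$ so large that this is at least $1$.

Thus (2) holds with $\gamma\gtrsim\varepsilon$, and $Z$ is bounded independently of $\varepsilon$. We may apply Lemma A.2 with $\varepsilon=M_*/M$, for a large enough constant $M_*$.

**The guarantees.** All agents end within $O(\theta/M)$ of $M\eta$, which gives the first two bounds. The score of group $j$ is $(1-\theta)\mu+\theta(T_j+O(1/M))$, where $T_j$ is $q$ clipped to $[c_{j-1},c_j]$. The constant score $\mu$ has loss $V$, and the scores $T_j$ have loss $P$. Convexity of the squared error gives the third bound. ∎

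*Proof of Theorem 3.2.* Lemma A.1 gives $\mathrm{OPT}(\beta)\ge P-O(\beta)$. For the upper bound, apply Proposition A.3 with $\theta=1$ and $M=LM_*/\beta$.

To see that $P<V$, set all interior thresholds equal to $\mu$. No agent's error then exceeds $|q-\mu|$. In the first group of each ray, the error is zero on the event $q<\mu$, which has positive probability.

A ray with one group contributes nothing to $P$. A larger ray contributes a positive amount, because two consecutive intervals cannot both contain $q(\Omega)$.

Finally, for $q\in[-R,R]$,
$$\sum_{j=1}^k\operatorname{dist}(q,[c_{j-1},c_j])^2=\sum_{j=1}^k\big[(c_{j-1}-q)_+^2+(q-c_j)_+^2\big]=\sum_{j=1}^{k-1}(q-c_j)^2.$$
With equal shares and a common distribution, a ray of size $k$ therefore contributes $(k-1)V/m$. Summing over rays gives $(1-r/m)V$. ∎

**Remark A.4 (Two variants).**

*Monotone rules.* Suppose $\eta$ can be chosen so that every $K_g\eta$ has positive entries. This is possible if the $G_g$ are diagonal and $w^\star$ has a positive entry. Give each $y$ the best score among the items whose locations it dominates coordinatewise, or the low default if there is none. For large $M$, all marginal costs at every item are positive. No agent then moves beyond an item, so behavior is unchanged.

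*The asymmetric constraint of [1].* Let $m=2$ and $K_D=(\Pi_DC^{-1})^\top\Pi_DC^{-1}$. The constraint is $v_1^\top K_Dv_1-v_2^\top K_Dv_2\le\beta$. Suppose $K_1\eta$, $K_2\eta$ and $K_D\eta$ are linearly independent for some $\eta$, as holds generically for $d\ge3$. After perturbing and rescaling, we may assume $w^{\star\top}\eta=1$. Take $I_1=I_2=[-R,R]$ and $\zeta_2=0$, and choose $\zeta_1$ with
$$\eta^\top K_1\zeta_1=\eta^\top K_D\zeta_1=-\Lambda,\qquad\eta^\top K_2\zeta_1=\Lambda.$$
Condition (2) holds for large $\Lambda$. With $\theta=1$ and $M\to\infty$, the loss tends to zero and the left side of the constraint tends to $-2\Lambda+O(1)<0$. So the price is zero, even at $\beta=0$.

### A.3 Supplemental material for Section 4

**Lemma A.5 (Implementing a linear separator).** *Let $d\ge2$ and $G_g=t_gG$ with $t_1<\dots<t_m$. Fix $w\in\mathbb R^d$, and put*
$$T_1=\min(q,w^\top x),\qquad T_m=\max(q,w^\top x),\qquad T_g=w^\top x\quad(1<g<m).$$
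*There is a sequence of rules for which $S_g\to T_g$ and $v_g-v_h\to(G_g-G_h)w$, uniformly on $\Omega$.*

*Proof.* After a linear change of coordinates, we may assume $G=I$. After a rotation, the first two coordinates $(a,b)$ satisfy $w^\top x=\omega a$ and $q=\alpha a+\alpha'b$, with $\alpha'\ge0$. Our rule ignores the remaining coordinates, so agents leave them unchanged. We may therefore work in a closed square $Q\subset\mathbb R^2$, centered at $0$, that contains the projection of $\Omega$.

**Potentials.** Fix $\varepsilon>0$, and let $t_*=\min_j(t_{j+1}-t_j)$. Each $T_g$ is continuous and nondecreasing in $b$. Mollifying $T_g+\varepsilon t_g$ and adding a small multiple of $b$ gives a smooth function $\tilde T_g$ with
$$\partial_b\tilde T_g>0,\qquad|\tilde T_g-T_g-\varepsilon t_g|\le\varepsilon t_*/4\qquad\text{on }Q.\tag{4}$$
Let $\kappa=1+4\omega^2/\varepsilon$, and define
$$\phi_g(a)=\tfrac\kappa2a^2+t_g\omega a+\tfrac\varepsilon2t_g^2,$$
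$$\psi_g(a,b)=\int_0^b\Big[t_g\tilde T_g(a,s)-\phi_g(a)+a\phi_g'(a)-\tfrac12\phi_g'(a)^2\Big]ds,$$
$$\Phi_g(a,b)=Mb-\tfrac12M^2+\phi_g(a)+\psi_g(a,b)/M.$$
In the rest of this proof, the constants in $O(1/M)$ may depend on $\varepsilon$, $w$ and $Q$.

The Hessian of $\Phi_g$ has diagonal entries $\kappa+O(1/M)$ and $t_g\partial_b\tilde T_g/M$, and off-diagonal entries $O(1/M)$. Hence $\Phi_g$ is strictly convex on $Q$ for large $M$.

**The menu.** For each group $h$ and each $\xi\in Q$, offer the location $\nabla\Phi_h(\xi)$ with the score
$$F_h(\xi)=\frac1{t_h}\Big[\Phi_h(\xi)-\xi^\top\nabla\Phi_h(\xi)+\tfrac12|\nabla\Phi_h(\xi)|^2\Big].$$
The terms of order $M^2$ and $M$ cancel, leaving
$$t_hF_h=\phi_h-a\phi_h'+\tfrac12\phi_h'^2+\partial_b\psi_h+O(1/M)=t_h\tilde T_h+O(1/M).$$

**Incentives.** Consider an agent of group $g$ at $x=(a,b)$, and an item $(h,\xi)$ with $\xi=(a',b')$. Let $\lambda=t_g-t_h$. Multiply her payoff from this item by $t_g$ and add $\frac12|x|^2$. The result is
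$$\Phi_h(\xi)+\nabla\Phi_h(\xi)^\top(x-\xi)+\lambda F_h(\xi).\tag{5}$$
For $h=g$, strict convexity shows that (5) is uniquely maximized at $\xi=x$, where it equals $\Phi_g(x)$.

For $h\ne g$, the quantity $\Phi_g(x)$ exceeds (5) by
$$\tfrac\kappa2(a-a')^2+\lambda\omega a+\varepsilon\lambda t_h+\tfrac\varepsilon2\lambda^2-\lambda\tilde T_h(\xi)+O(1/M).$$
If $\lambda>0$, then $h<m$ and $T_h(\xi)\le\omega a'$. If $\lambda<0$, then $h>1$ and $T_h(\xi)\ge\omega a'$. In both cases, (4) gives
$$\lambda\tilde T_h(\xi)\le\lambda\omega a'+\varepsilon\lambda t_h+\tfrac\varepsilon4\lambda^2.$$
The excess is therefore at least
$$\tfrac\kappa2(a-a')^2+\lambda\omega(a-a')+\tfrac\varepsilon4\lambda^2+O(1/M)\ \ge\ \tfrac\varepsilon8\lambda^2+O(1/M),$$
which is positive for large $M$.

So the agent moves to $\nabla\Phi_g(x)=(\kappa a+t_g\omega,\,M)+O(1/M)$ and receives $\tilde T_g(x)+O(1/M)$. Let $M\to\infty$ and then $\varepsilon\to0$. ∎

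For the lower bounds we use Stein's identity in its spherical form. Let $\rho(|x|)$ be the feature density, extended by zero, and put $\tau(x)=\int_{|x|}^\infty s\rho(s)\,ds$. Then $\tau\ge0$ and $\nabla\tau=-x\rho$. For Lipschitz $u$, integration by parts gives
$$\mathbb E[x\,u(x)]=\int\tau\,\nabla u\,dx.\tag{6}$$
Taking $u=x_1$ shows that $\tau$ is a probability density. Since the coordinates of $x$ are orthonormal in $L^2$, Bessel's inequality gives
$$\mathbb E(u-q)^2\ge\big|\mathbb E[xu]-w^\star\big|^2\qquad\text{for every }u\in L^2.\tag{7}$$

*Proof of Theorem 4.2.* Part 1 follows from Proposition A.3 with $P=0$, $\theta=1$ and $M\to\infty$.

For the lower bound in part 2, let $H_j$ be the separator of groups $j$ and $j+1$. Since $H_{j-1}\le S_j\le H_j$,
$$\sum_{j=1}^m(S_j-q)^2\ge\sum_{j=1}^m\big[(H_{j-1}-q)_+^2+(q-H_j)_+^2\big]=\sum_{j=1}^{m-1}(H_j-q)^2.$$
By telescoping, $H=\sum_j\nu_jH_j$ is the separator of groups $1$ and $m$. By Cauchy–Schwarz, the last sum is at least $(H-q)^2/\sum_j\nu_j^2$.

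The pair $(1,m)$ imposes the strongest constraint in the definition of $\mathcal W(\beta)$. So Theorem 3.1 gives $\nabla H\in\mathcal W(\beta)$ almost everywhere. This set is closed and convex, and (6) yields $\mathbb E[xH]\in\mathcal W(\beta)$. By (7), $\mathbb E(H-q)^2\ge\mathrm{LIN}(\beta)$. Dividing by $m$ proves the lower bound.

For the upper bound, take any $w\in\mathcal W(\beta')$ with $\beta'<\beta$. The rules of Lemma A.5 eventually satisfy $\Delta(f)\le\beta$. Their loss tends to
$$\frac1m\sum_g\mathbb E(T_g-q)^2=\frac{m-1}m\,|w-w^\star|^2.$$
Every point of $\mathcal W(\beta)$ is a limit of such $w$, by scaling. This proves the upper bound. ∎

*Proof of Proposition 4.3.* For Gaussian features, $\tau$ is the feature density itself. The functions $u_g$ grow at most quadratically, so by convexity their gradients grow at most linearly, and (6) applies. Hence
$$(G_m-G_1)\,\mathbb E[xH]=\mathbb E v_m-\mathbb E v_1.$$
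So $\mathbb E[xH]\in\mathcal W(\beta)$, and the lower bound follows as before.

For the upper bounds, use the earlier constructions on a ball (part 1) or a square (part 2) of radius $\varrho$. Keep the score $-\infty$ off the menu, and choose $M$ large in terms of $\varrho$.

All listed scores are $O(\varrho)$, and any two listed locations are at distance $O(\varrho)$. These constants may depend on $\varepsilon$, but not on $\varrho$. Agents outside the region have probability $e^{-\Omega(\varrho^2)}$. Their contributions to the loss and to the mean effort gaps therefore vanish as $\varrho\to\infty$. ∎

### A.4 Supplemental material for Section 5

**Lemma A.6.** *For $i\in\{g,h\}$, let $u_i+\frac12x^\top K_ix$ be convex on $\Omega$, and define $v_i$ and $S_i$ by the formulas of Lemma 2.1. Suppose $|v_g-v_h|\le\delta$ almost everywhere. Then, for every $\varphi\in C_c^\infty(\Omega)$,*
$$\Big|\int(S_gG_g-S_hG_h)\nabla\varphi\Big|\lesssim\delta\int\Big(|\varphi|+(|v_g|+|v_h|)\,|\nabla\varphi|\Big).$$

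*Proof.* Mollifying $u_g$ and $u_h$ preserves both hypotheses near the support of $\varphi$. The mollified functions and their gradients converge almost everywhere, and boundedly on that support. So we may assume that $u_g$ and $u_h$ are smooth.

Let $J_i=I+Dv_i=G_i(K_i+\nabla^2u_i)$. Differentiating $S_i=u_i+\frac12\nabla u_i^\top G_i\nabla u_i$ gives
$$G_i\nabla S_i=J_iv_i.$$
The matrix $K_i+\nabla^2u_i$ is positive semidefinite. Hence $\operatorname{tr}J_i\ge0$ and $\|J_i\|_{\mathrm{op}}\lesssim\operatorname{tr}J_i$. Since $\operatorname{tr}J_i=d+\operatorname{div}v_i$, integration by parts gives
$$\int|\varphi|\operatorname{tr}J_i\le\int\big(d\,|\varphi|+|v_i|\,|\nabla\varphi|\big).\tag{8}$$

Put $\xi=v_g-v_h$. Then $J_gv_g-J_hv_h=J_g\xi+(D\xi)v_h$. Multiply by $\varphi$, integrate, and move the derivatives off $S_g$, $S_h$ and $\xi$:
$$-\int(S_gG_g-S_hG_h)\nabla\varphi=\int\varphi\,J_g\xi-\int\xi\,\big[\varphi(\operatorname{tr}J_h-d)+v_h^\top\nabla\varphi\big].$$
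Now use $|\xi|\le\delta$ and (8). ∎

*Proof of Theorem 5.2.* Put $\sigma=\Delta(f)\big(1+\sqrt{\mathrm{Bur}(f)}\big)$. The densities are bounded below, so $\|v_g\|_{L^2}\lesssim\sqrt{\mathrm{Bur}(f)}$. By (1),
$$\|S_g-S_1\|_{L^2}\lesssim\sigma.\tag{9}$$
For $\varphi\in C_c^\infty(\Omega)$, write
$$(G_g-G_1)\int S_1\nabla\varphi=\int(S_gG_g-S_1G_1)\nabla\varphi+G_g\int(S_1-S_g)\nabla\varphi.$$
Apply Lemma A.6 to the first term and (9) to the second. By Cauchy–Schwarz and the Poincaré inequality $\|\varphi\|_{L^2}\lesssim\|\nabla\varphi\|_{L^2}$, both terms are $O(\sigma\|\nabla\varphi\|_{L^2})$. By Assumption 5.1, the matrices $G_g-G_1$ have no common kernel. Therefore
$$\Big|\int S_1\nabla\varphi\Big|\lesssim\sigma\,\|\nabla\varphi\|_{L^2}.$$

We now use Nečas's inequality [20, Chapter I, §2]. It states that, on a bounded connected Lipschitz domain, every $S\in L^2$ with average $\bar S$ satisfies $\|S-\bar S\|_{L^2}\lesssim\|\nabla S\|_{H^{-1}}$. Bounded convex domains are Lipschitz, so $\|S_1-\bar S_1\|_{L^2}\lesssim\sigma$. Together with (9) and the upper bound on the densities, this proves the theorem with $c=\bar S_1$. ∎

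*Proof of Theorem 5.3.* Every constant score has loss at least $V$. So Theorem 5.2 gives
$$\sqrt{\mathrm{Loss}(f)}\ge\sqrt V-O\big(\beta(1+\sqrt B)\big)$$
for every feasible rule. For $B\ge1$, it follows that $V-\mathrm{OPT}(\beta,B)\lesssim\min\{1,\beta\sqrt B\}$.

Every rule has finite burden, because $u_g$ is Lipschitz on $\Omega$. The same inequality therefore gives $\mathrm{OPT}(0)\ge V$, and the constant rule $\mu$ attains this value.

For the matching bound, apply Proposition A.3 with
$$M=\sqrt{B/L},\qquad\theta=\min\{1,\beta M/L\}.$$
Choose $B_0\ge L^3$ so large that $B\ge B_0$ implies $M\ge M_*$ and $L/M\le(V-P)/2$. The resulting rule is feasible, and
$$V-\mathrm{Loss}(f)\ge\theta(V-P)/2\gtrsim\min\{1,\beta\sqrt B\}.$$
If $B\ge B_0/\beta^2$, then $\theta=1$ and $L/M\le\beta$. The loss is then at most $P+\beta$, and Lemma A.1 gives the matching lower bound. ∎

*Proof of Proposition 5.4.* Let $w=\frac1m\sum_h\mathbb E[xS_h]$. By (7) and convexity, $\mathrm{Loss}(f)\ge|w-w^\star|^2$.

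By Lemma 2.1 and (1), $|u_g-S_h|\lesssim|v_g|^2+|v_h|^2$. Since $\Omega$ is bounded, $w=\mathbb E[xu_g]+O(\mathrm{Bur}(f))$ for every $g$. Identity (6) then gives
$$G_gw=\int\tau\,v_g\,dx+O(\mathrm{Bur}(f)).$$
As $\tau$ is a probability density on $\Omega$, we obtain $w\in\mathcal W(\Delta(f)+L\,\mathrm{Bur}(f))$. None of these constants involves $w^\star$. ∎

**Remark A.7 (Mean-square discrepancy).** Suppose fairness only requires $\|v_g-v_h\|_{L^2(\Omega)}\le\beta$. Lemma A.1 uses nothing more, so Theorem 3.2 is unchanged.

Under Assumption 5.1, the burden must still diverge if the loss is to stay a fixed amount below $V$. To see this, take a sequence of rules with bounded loss, bounded burden and $\beta\to0$. Their utilities $u_g$ are bounded in $L^1(\Omega)$. By convexity, a subsequence converges locally uniformly, with gradients converging almost everywhere.

In the limit, $v_g=v_h$ almost everywhere, and hence $S_g=S_h$ by (1). Lemma A.6 with $\delta=0$ shows that this common score is constant. By Fatou's lemma, the lower limit of the loss along the subsequence is at least $V$.
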